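\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\usepackage{natbib}
\usepackage{hyperref}

\title{\LARGE\textbf{Variance-reduced extreme value index estimators using rank control variates, with or without unpaired source data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\1}{\mathds{1}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\RVR}{\mathrm{RVR}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
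\maketitle

\noindent\rule{\linewidth}{0.4pt}
A source variable can provide control variates for estimating the Extreme Value Index (EVI) of a target variable. With $n$ paired and $m$ unpaired observations, the relative variance reduction of the existing constructions is at most $m/(n+m)$. It can be as small as $\lambda^2m/(n+m)$, where $\lambda$ is the tail dependence coefficient. We show that both limitations disappear under the usual bias condition of bivariate extreme value statistics. The homogeneity of the tail copula yields rank statistics that serve as control variates even when $m=0$. The resulting estimator keeps the asymptotic bias of its baseline, and we compute its variance reduction for every tail copula. For $0<\lambda<1$ it is strictly better than every control variate built on the source alone, with one exceptional tail copula for each $\lambda$ when $m=o(n)$. For the Hill estimator with $m/n$ bounded away from zero, the worst-case reduction has order $\lambda/\log^2(1/\lambda)$ instead of $\lambda^2$. A matching local minimax bound is proved when $m=o(n)$ or the dependence is stochastically monotone. The results also cover the moment estimator for any real EVI.

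\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

Extrapolation beyond the range of a sample depends on the Extreme Value Index (EVI). Its estimators retain only the $k$ largest of $n$ observations and have a variance of order $1/k$. Increasing $k$ creates bias, so it is useful to lower the variance by other means.

One option is to use a related variable. In the semi-supervised setting, one observes i.i.d.\ target--source pairs $(Y_i^T,Y_i^S)_{i\le n}$ and, independently, further source values $(Y^S_i)_{n<i\le n+m}$. Performance is measured by the relative variance reduction (RVR), which is one minus the ratio of the variance of the limit law of the new estimator to that of the baseline. Write $\nu$ for the limit of $m/(n+m)$ and $\lambda$ for the tail dependence coefficient.\\

\citet{AE} correct the Hill estimator by a difference of two source Hill estimators. With a common threshold level they obtain $\RVR=\nu\lambda^2$ and an unchanged bias. \citet{AEZ} develop a similar correction for the maximum likelihood estimator. The starting point of this paper is the transferred Hill estimator of \citet{BMB}, which has two jointly optimized control variates. Their main result (Proposition 2) states that, for a heavy-tailed source, the RVR is the product of $\nu\lambda^2$ and a factor involving neither EVI.

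To first order, all these methods compare two averages of a function of the source alone. The best such function is a conditional expectation, as in semi-supervised estimation of a mean \citep{ZBC}. Even with that choice the RVR is at most $\nu$, so nothing is gained without unpaired data.\\

This paper introduces control variates that depend on the joint ranks. Their limiting mean is known because every tail copula is homogeneous. The results are as follows.
\begin{itemize}
\item Theorem \ref{th:main} gives the limit law of the new estimator, with estimated coefficients, for every tail copula, every continuous source distribution and every $\nu\in[0,1]$.
\item Proposition \ref{prop:strict} shows that it strictly improves on the best source-only control variate, and that the gain is typically positive when $m=0$.
\item Theorem \ref{th:opt} shows that its variance is optimal among estimators with the bias of the baseline.
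\item Corollary \ref{cor:hill} replaces the order $\lambda^2$ by the sharp order $\lambda/\log^2(1/\lambda)$.
\end{itemize}
For the weaker Gumbel dependence simulated by \citet{BMB}, the new estimator has an RVR above $20\%$ with no unpaired data. The transferred Hill estimator reaches $15.5\%$ with an unlimited amount. The price is a bias condition on the copula, Assumption \ref{as:dep}, which the earlier estimators do not need. We show that a condition of this kind is necessary to exceed $\nu$.

Knowledge of a copula is known to improve the estimation of its margins \citep{CFT,SAW,EA}, and parametric bivariate models have been used for this purpose in extremes \citep{BT}. Here the tail copula is unknown and unrestricted. Homogeneity was exploited for another purpose, the bias correction of dependence estimators, by \citet{FHM}.\\

Section \ref{sec:evt} sets out the notation and assumptions. Section \ref{sec:cv} describes the existing and the new control variates. Section \ref{sec:main} defines the estimator and states the results, which Section \ref{sec:gumbel} evaluates on an example. The proofs are in the appendices.

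\section{Extreme Value Theory}\label{sec:evt}

Throughout, the marginal distribution functions $F_T$ and $F_S$ are continuous, $k\to\infty$ and $p=k/n\to0$. We put $N=n+m$ and assume $\nu_n=m/N\to\nu\in[0,1]$. The case $m=0$ is allowed. The integral of $f$ against a measure $\mu$ is written $\mu(f)$.

\subsection{Tail dependence}

The tail copula $R$, assumed to exist, is the limit as $p\to0$ of
\[
R_p(x,y)=p^{-1}\PP\big(1-F_T(Y^T)\le px,\ 1-F_S(Y^S)\le py\big),
\]
and $\lambda=R(1,1)$. In logarithmic coordinates, the spectral representation \citep[Section 6.1]{HF} says that tail copulas are exactly the functions
\begin{equation}\label{eq:spec}
R(x,y)=\int_\R\min(x,ye^w)\,G(dw),\qquad G(1)\le1,\quad G(e^w)\le1,
\end{equation}
where $G$ is a measure on $\R$. Put $\kappa_0=1-G(e^w)$. Standardize the observations by
\[
T_i=\log\frac{p}{1-F_T(Y_i^T)},\qquad S_i=\log\frac{p}{1-F_S(Y_i^S)},
\]
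and let $\mu_n$ be $p^{-1}$ times the law of $(T_1,S_1)$. Then $R_p(x,y)=\mu_n\{e^{-t}\le x,e^{-s}\le y\}$. The function $R$ corresponds in the same way to the measure
\begin{equation}\label{eq:mu}
\mu(f)=\iint f(t,t+w)\,e^{-t}dt\,\overline G(dw)+\kappa_0\int f(-\infty,s)\,e^{-s}ds,
\end{equation}
where $\overline G=G+(1-G(1))\delta_{-\infty}$. On $\R$, both margins of $\mu$ equal $e^{-t}dt$. We write $L^2=L^2(\R,e^{-t}dt)$, and functions on $\R$ or $\R^2$ are extended by zero at $-\infty$.

\begin{assumption}\label{as:dep}
For every $x_0>0$, the error $\Delta_n(x_0)=\sup_{[0,x_0]^2}|R_{k/n}-R|$ satisfies $\sqrt k\,\Delta_n(x_0)\to0$.
\end{assumption}

This is the usual condition for the empirical tail copula to be asymptotically unbiased \citep[Section 7.2]{HF}. For any distribution with a tail copula, it holds when $k$ grows slowly enough. For an extreme value copula, $k=o(n^{2/3})$ suffices. No differentiability of $R$ is required.

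\subsection{Extreme Value Index estimators}

The baseline $\wh\gamma$ is an estimator of the target EVI $\gamma^T$ with the following expansion.

\begin{assumption}\label{as:base}
For some $b_0\in\R$,
\begin{equation}\label{eq:base}
\sqrt k(\wh\gamma-\gamma^T)=b_0+\xi_n+o_P(1),\qquad \xi_n=k^{-1/2}\sum_{i\le n}\psi(T_i).
\end{equation}
The function $\psi$ vanishes on $(-\infty,0)$ and is $C^1$ on $[0,\infty)$, with $\psi'(t)=O(e^{\alpha t})$ for some $\alpha\in(0,1/2)$. It satisfies $\int\psi e^{-t}dt=0$ and $\sigma^2=\|\psi\|_{L^2}^2>0$. An estimator $\wh\psi$, vanishing on $(-\infty,0)$, is available with $\sup_te^{-\alpha t}|\wh\psi-\psi|=O_P(k^{-1/2})$.
\end{assumption}

The main example is the Hill estimator $\wh\gamma_H=k^{-1}\sum_{i\le k}\log(Y^T_{n-i+1:n}/Y^T_{n-k:n})$. Let $\gamma^T>0$ and assume the second-order condition of \citet[Theorem 3.2.5]{HF}, with rate function $A_T$ and index $\rho$, such that $\sqrt kA_T(n/k)$ has a finite limit. Then \eqref{eq:base} holds with
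\[
\psi(t)=\gamma^T(t-1)\1_{\{t\ge0\}},\qquad b_0=\lim\sqrt kA_T(n/k)/(1-\rho),
\]
see the proof of Proposition 3.1 in \citet{AE}. Replacing $\gamma^T$ by $\wh\gamma_H$ gives $\wh\psi$.

\section{The control variates method}\label{sec:cv}

\subsection{Source-only control variates}

For $b\in L^2$, the statistic $k^{-1}\sum_{i\le n}b(S_i)-n(kN)^{-1}\sum_{i\le N}b(S_i)$ has mean zero. Subtracting it from $\wh\gamma$ gives the asymptotic variance $\sigma^2-2\nu\mu(\psi(t)b(s))+\nu\|b\|_{L^2}^2$. The minimizer is the conditional expectation $\overline\psi(s)=\int\psi(s-w)e^wG(dw)$. The best RVR in this class is therefore
\begin{equation}\label{eq:src}
\RVR_S=\nu\,\|\overline\psi\|_{L^2}^2/\sigma^2\le\nu .
\end{equation}

With a heavy-tailed source, the control variates of the transferred Hill estimator correspond to the span of the orthonormal functions $(s-1)\1_{\{s\ge0\}}$ and $\1_{\{s\ge0\}}$. Computing the two covariances from \eqref{eq:mu} gives
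\begin{equation}\label{eq:TH}
\RVR_{TH}=\nu\Big[\lambda^2+G\big(|w|e^w\1_{\{w<0\}}\big)^2\Big]\le\RVR_S .
\end{equation}
In the notation of \citet{BMB}, this equals $\nu\lambda^2(c_{AB}^2+2c_{AD}^2-2c_{AB}c_{AD})$. It is their formula as $p\to0$, after two corrections: the variance of the Hill estimator is $(\gamma^T)^2/k$ rather than $(\gamma^T)^2$, and the cross term carries a factor $2$.

\subsection{Rank control variates}

The rank versions of $T_i$ and $S_i$, for $i\le n$, are defined by
\[
e^{-\wh T_i}=\frac1k\#\{l\le n:Y^T_l\ge Y^T_i\},\qquad e^{-\wh S_i}=\frac{n}{kN}\#\{l\le N:Y^S_l\ge Y^S_i\}.
\]
Put $\wh\mu=k^{-1}\sum_{i\le n}\delta_{(\wh T_i,\wh S_i)}$. The construction rests on the following consequence of \eqref{eq:mu}:
\[
\int a(t)e^{-t}dt=0\quad\Longrightarrow\quad\mu\big(a(t)\varphi(s-t)\big)=0\quad\text{for every bounded $\varphi$ and every $G$.}
\]
Thus $\wh\mu(a(t)\varphi(s-t))$ can serve as a control variate, and no unpaired data are needed to estimate its mean.

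Fix a smooth probability density $\varphi_0$ with compact support, and let
\[
\Phi=\{w\mapsto\varphi_0(j(w-r)):j=1,2,\dots,\ r\in\mathbb Q\},\qquad\mathcal A=\{t\mapsto e^t\varphi'(t):\varphi\in\Phi\}.
\]
List the functions $a(t)\varphi(s-t)$ and $a(s)$, for $a\in\mathcal A$ and $\varphi\in\Phi$, as $K_1,K_2,\dots$ Rescale them so that their partial derivatives of orders $0$ to $3$ are bounded by $1$. Insert zero functions where necessary, so that $K_j$ vanishes unless the variables on which it depends lie in $[-j,j]$. Every $K_j$ satisfies $\mu(K_j)=0$.

The effect of ranking is described by the functions
\begin{equation}\label{eq:AB}
A_K(t)=-\int_{\{t'\le t\}}e^{t'}\partial_tK(t',s')\,d\mu,\qquad B_K(s)=-\int_{\{s'\le s\}}e^{s'}\partial_sK(t',s')\,d\mu .
\end{equation}
Let $\wh A_j$ and $\wh B_j$ be given by \eqref{eq:AB} with $K=K_j$ and with $\wh\mu$ in place of $\mu$.

\section{Variance-reduced Extreme Value Index estimators using rank control variates}\label{sec:main}

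\subsection{Rank-controlled estimator}

\begin{definition}[Rank-controlled estimator]
For $j,l\le d$, put $Z_j=\wh\mu(K_j)$, $\wh g_j=K_j+\wh A_j(t)+(1-\nu_n)\wh B_j(s)$ and
\[
\wh\Sigma_{jl}=\wh\mu(\wh g_j\wh g_l)+\nu_n(1-\nu_n)\wh\mu(\wh B_j\wh B_l),\qquad\wh c_j=\wh\mu\big(\wh\psi(t)\wh g_j\big).
\]
The rank-controlled estimator is
\[
\wh\gamma_{RC}=\wh\gamma-\wh\beta^\top Z,\qquad\wh\beta=(\wh\Sigma+d^{-1}\mathrm{Id})^{-1}\wh c .
\]
\end{definition}

The number of control variates $d=d_n\to\infty$ is chosen so that
\begin{equation}\label{eq:d}
e^{Cd}\big(k^{-1}+k/n+\sqrt k\,\Delta_n(e^d)\big)\to0\qquad\text{for every }C>0.
\end{equation}
Such sequences exist under Assumption \ref{as:dep}. If $\sup_{[0,1]^2}|R_p-R|=O(p^\tau)$ and $k=O(n^a)$ with $a<2\tau/(1+2\tau)$, then any $d\to\infty$ with $d=o(\log k)$ will do.

To describe the variance, write $z=\frac12+i\omega$ for $\omega\in\R$, and $\wt f=\int f(t)e^{-zt}dt$. By Plancherel's identity, $\Pi(d\omega)=|\wt\psi|^2d\omega/(2\pi\sigma^2)$ is a probability measure. Let $\mathcal C$ be the space of complex $C^1$ functions on $\R$ with $G(|\varphi|^2+|\varphi'|^2)<\infty$. Define $J(\omega)\in[0,\infty]$ by
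\begin{equation}\label{eq:J}
\frac1{J(\omega)}=\inf\left\{G(|\varphi|^2)+\frac{|G(e^{zw}\varphi')|^2}{\kappa|z|^2}:\ \varphi\in\mathcal C,\ G(\varphi')=1\right\},\qquad\kappa=\kappa_0+\frac{\nu}{1-\nu}.
\end{equation}
The second term is $0$ if $\kappa=\infty$. If $\kappa=0$, it is replaced by the constraint $G(e^{zw}\varphi')=0$. The infimum of the empty set is $\infty$.

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:dep} and \ref{as:base} and condition \eqref{eq:d},
\[
\sqrt k\,(\wh\gamma_{RC}-\gamma^T)\xrightarrow{d}\mathcal N(b_0,V),\qquad V=\sigma^2(1-\RVR^*),
\]
where
\begin{equation}\label{eq:main}
\RVR^*=\int_\R\frac{J(\omega)}{\frac14+\omega^2+J(\omega)}\,\Pi(d\omega)
\end{equation}
and the integrand is $1$ where $J=\infty$. Moreover, $\|\wh\psi\|_{L^2}^2-\wh c^\top\wh\beta\to V$ in probability.
\end{theorem}

Appendix \ref{app:main} contains the proof. The next result, proved in Appendix \ref{app:comp}, compares \eqref{eq:main} with the whole source-only class.

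\begin{proposition}\label{prop:strict}
One always has $\RVR^*\ge\RVR_S$. Furthermore:
\begin{enumerate}
\item If $\nu>0$ and $0<\lambda<1$, then $\RVR^*>\RVR_S$.
\item If $\nu=0$, then $\RVR_S=0$, whereas $\RVR^*=0$ if and only if $R(x,y)\equiv\min(\lambda x,y)$.
\end{enumerate}
\end{proposition}

In particular, every symmetric tail copula with $0<\lambda<1$ gives a positive reduction when $m=0$.\\

The variance of an EVI estimator can always be traded against its bias, so an optimality statement has to fix the bias. We compare estimators of the value on which the baseline is centered, under local perturbations of the law $P$ of $(Y^T,Y^S)$.

\begin{theorem}\label{th:opt}
Let the conditions of Theorem \ref{th:main} hold, with $V>0$. Suppose that $\nu=0$, or that $\PP(Y^T>x\mid Y^S=y)$ is nondecreasing in $y$ for every $x$. Put $\gamma_{n,h}=\gamma^T+(b_0+hV)/\sqrt k$. There are laws $P_{n,h}$, $h\in\R$, with $P_{n,0}=P$ and the following properties.
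\begin{enumerate}
\item For every $h$, Assumption \ref{as:dep} holds with the same $R$ when $R_{k/n}$ is computed under $P_{n,h}$.
\item Under $P_{n,h}$, $\sqrt k(\wh\gamma-\gamma_{n,h})\xrightarrow{d}\mathcal N(0,\sigma^2)$ and $\sqrt k(\wh\gamma_{RC}-\gamma_{n,h})\xrightarrow{d}\mathcal N(0,V)$.
\item Every estimator $\check\gamma$ based on the paired and unpaired data satisfies
\[
\sup_{H\subset\R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in H}\ k\,\E_{n,h}(\check\gamma-\gamma_{n,h})^2\ge V .
\]
If $\sqrt k(\check\gamma-\gamma_{n,h})$ has the same limit law under $P_{n,h}$ for all $h$, that law has variance at least $V$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:opt}. Extreme value copulas have the required monotonicity \citep{GG}, so the theorem covers every tail copula. The same appendix shows that Assumption \ref{as:dep} is needed. If perturbations with $\sqrt k\Delta_n(x_0)=O(1)$ are admitted, an estimator that follows the centering of the baseline with a fixed limit law has $\RVR\le\nu$.

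\subsection{Rank-controlled Hill estimator}

For the Hill estimator, $\wt\psi=\gamma^T(1-z)/z^2$, so $\Pi$ is the Cauchy law $d\omega/(2\pi|z|^2)$.

\begin{corollary}\label{cor:hill}
For the Hill baseline,
\begin{equation}\label{eq:hill}
\RVR^*=1-\frac1{2\pi}\int_\R\frac{d\omega}{\frac14+\omega^2+J(\omega)},
\end{equation}
which depends neither on $\gamma^T$ nor on $F_S$. Let $\nu>0$ and $0<\lambda<1$, and take infima over the tail copulas with coefficient $\lambda$. Then $\inf\RVR_{TH}=\inf\RVR_S=\nu\lambda^2$, whereas
\[
1-\left(1+\frac{4\lambda}{\log^2(e/\lambda)+4(1-\nu)/\nu}\right)^{-1/2}\ \le\ \inf\RVR^*\ \le\ \frac{8\pi^2\lambda}{\log^2(1/\lambda)} .
\]
\end{corollary}

The proof is in Appendix \ref{app:comp}. As $\lambda\to0$, the lower bound is equivalent to $2\lambda/\log^2(1/\lambda)$ for every fixed $\nu>0$.

\subsection{Rank-controlled moment estimator}\label{sec:moment}

\citet{BMB} leave open the optimal correction of the moment estimator, as well as the range $\gamma^T\le-1/2$. Under the conditions of \citet[Theorem 3.5.4]{HF} for its asymptotic normality, the moment estimator satisfies Assumption \ref{as:base} for every real $\gamma^T$ (Appendix \ref{app:calc}). With $\gamma_+=\max(\gamma^T,0)$, $\gamma_-=\min(\gamma^T,0)$ and $h(t)=\int_0^te^{\gamma_-r}dr$, its influence function on $[0,\infty)$ is
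\begin{equation}\label{eq:mom}
\psi(t)=\gamma_+(t-1)+(1-\gamma_-)(1-2\gamma_-)\Big[1-2(1-\gamma_-)h(t)+\tfrac12(1-\gamma_-)(1-2\gamma_-)h(t)^2\Big].
\end{equation}
Theorems \ref{th:main} and \ref{th:opt} and Proposition \ref{prop:strict} therefore apply to it.

\section{Application to the Gumbel copula}\label{sec:gumbel}

Suppose that $G$ has an absolutely continuous density $g$, and put $\ell=g'/g$. If $I_T=G(\ell^2)$ and $I_S=G((1+\ell)^2e^w)$ are finite, then
\begin{equation}\label{eq:smooth}
J(\omega)=I_T-\frac{|C(\omega)|^2}{I_S+|z|^2/(1-\nu)},\qquad C(\omega)=G\big(\ell(z+\ell)e^{zw}\big).
\end{equation}
For $\nu=1$, formula \eqref{eq:hill} becomes $\RVR^*=1-(1+4I_T)^{-1/2}$, where $I_T$ is the Fisher information of $G$ for location.

The Gumbel copula with parameter $\theta>1$ has $R(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$ and
\begin{equation}\label{eq:gumbel}
I_T=I_S=\frac{\theta^2(\theta-1)}{3\theta-1},\qquad C(\omega)=(2\theta-1)(\theta-1)\frac{|\Gamma(2-z/\theta)|^2}{\Gamma(4-1/\theta)} .
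\end{equation}
Both formulas are derived in Appendix \ref{app:calc}. Since $|\Gamma(x+iy)|\le\Gamma(x)$, we have $J(\omega)\ge J(0)$, and hence $\RVR^*\ge1-(1+4J(0))^{-1/2}$ for the Hill baseline.

Table \ref{tab} takes $\theta=1.4$, for which $I_T=0.245$ and $C(0)\approx0.2201$. For this copula and $m=5n$, \citet{BMB} report a simulated RVR of $12\%$, in line with \eqref{eq:TH}.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
&$m=0$&$m=5n$&$m/n\to\infty$\\\hline
Adapted Hill \citep{AE}&$0$&$10.8\%$&$12.9\%$\\
Transferred Hill \citep{BMB}&$0$&$12.9\%$&$15.5\%$\\
Rank-controlled Hill&$\ge20.6\%$&$\ge26.8\%$&$28.9\%$\\\hline
\end{tabular}
\caption{Asymptotic RVR for the Gumbel copula with $\theta=1.4$, computed from the formulas.}\label{tab}
\end{table}

\section{Conclusion}

The joint ranks of the paired sample carry information on the error of an EVI estimator, and the homogeneity of the tail copula makes it usable without a dependence model. Rank control variates remove the ceiling $m/(n+m)$, give a guaranteed gain that is nearly linear in $\lambda$ when $\nu>0$, and attain the bound of Theorem \ref{th:opt}.

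The results are asymptotic, for a fixed tail copula. The choice of the functions $K_j$ and of their number in small samples has not been studied here. Several sources and extreme quantiles are natural extensions.

\appendix

\section{Proof of Theorem \ref{th:main}: the asymptotic variance reduction}\label{app:main}

\subsection{Preliminary results}

Let $\mathcal K$ be the space of functions $K(t,s)=H(t,s-t)+b(s)$ with $H\in C_c^\infty(\R^2)$ and $b\in C_c^\infty(\R)$. In $\mathcal H=L^2(\mu)\oplus L^2$, put
\[
\Psi=(\psi(t),0),\qquad\Lambda_\nu K=\big(K+A_K+(1-\nu)B_K,\ \sqrt{\nu(1-\nu)}\,B_K\big).
\]
Let $u=(u_1,u_2)$ be $\Psi$ minus its projection on the closed span of the $\Lambda_\nu K_j$. We write $V(\nu)$ for $V$ when $\nu$ varies.

\begin{lemma}\label{lem}
We have $\|u\|^2=V(\nu)$, and $u\perp\Lambda_\nu K$ for all $K\in\mathcal K$. Moreover, $\liminf V(\nu_n)\ge V(\nu)$.
\end{lemma}

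\paragraph{Separating the frequencies.} By \eqref{eq:mu} and Plancherel's identity, the map
\[
(f_1,f_2)\mapsto\Big(w\mapsto\int f_1(t,t+w)e^{-zt}dt,\ \ \sqrt{\kappa_0}\int f_1(-\infty,s)e^{-zs}ds,\ \ \wt f_2\Big)
\]
is an isometry from $\mathcal H$ into $L^2(d\omega/2\pi;\,L^2(\overline G)\oplus\mathbb C^2)$. It sends $\Psi$ to $\wt\psi\,\mathbf e$, where $\mathbf e=(1,0,0)$. For $K\in\mathcal K$, definition \eqref{eq:AB} gives
\begin{align*}
A_K(t)&=-G(H(t,\cdot))+\int_{-\infty}^tG(\partial_wH(t',\cdot))\,dt',\\
B_K(s)&=-b(s)-\int e^w\int_{-\infty}^{s-w}\partial_wH(t,w)\,dt\,G(dw).
\end{align*}
Put $\varphi(w)=\int H(t,w)e^{-zt}dt$ and $D(\varphi)=G(e^{\bar zw}\varphi')/z$. As $1-z=\bar z$, we get $\wt A_K=-G(\varphi)+G(\varphi')/z$ and $\eta:=\wt B_K=-\wt b-D(\varphi)$. The transform of $b+(1-\nu)B_K$ is $\varepsilon:=-D(\varphi)-\nu\eta$. With $\chi=\varphi+\varepsilon e^{zw}$, the image of $\Lambda_\nu K$ at frequency $\omega$ is thus
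\[
\mathbf v(\varphi,\eta)=\big(\chi-G(\chi)+G(\chi')/z,\ \sqrt{\kappa_0}\,\varepsilon,\ \sqrt{\nu(1-\nu)}\,\eta\big).
\]
Let $\mathcal V_\omega=\{\mathbf v(\varphi,\eta):\varphi\in\mathcal C,\ \eta\in\mathbb C\}$.

\paragraph{Minimizing at one frequency.} The function $e^{zw}$ belongs to $\mathcal C$, and $D(e^{zw})=1-\kappa_0$. Hence $(\chi,\varepsilon,\eta)$ ranges over all triples in $\mathcal C\times\mathbb C^2$ that satisfy
\begin{equation}\label{eq:constr}
D(\chi)+\kappa_0\varepsilon+\nu\eta=0 .
\end{equation}
Since $\chi-G(\chi)$ has mean zero under $\overline G$,
\begin{equation}\label{eq:F}
F:=\|\mathbf e-\mathbf v\|^2=|1-G(\chi')/z|^2+G(|\chi|^2)-|G(\chi)|^2+\kappa_0|\varepsilon|^2+\nu(1-\nu)|\eta|^2 .
\end{equation}
Under \eqref{eq:constr}, the minimum of the last two terms is $|D(\chi)|^2/\kappa$, with the conventions of \eqref{eq:J}. Subtracting a constant from $\chi$ on $\R$ to make $G(\chi)=0$ leaves $\chi'$ unchanged. It does not increase $G(|\chi|^2)-|G(\chi)|^2$, because $G(1)\le1$. The term $|G(\chi)|^2$ can therefore be dropped without changing the infimum. By conjugation, \eqref{eq:J} is the same for $z$ and $\bar z$. Fixing $y=G(\chi')/z$ first, we obtain
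\begin{equation}\label{eq:fibre}
\inf F=\inf_{y\in\mathbb C}\Big(|1-y|^2+\frac{|y|^2|z|^2}{J(\omega)}\Big)=\frac{|z|^2}{|z|^2+J(\omega)} .
\end{equation}

\paragraph{Integrating over the frequencies.} The span of $\Phi$ is dense in $\mathcal C$ for the seminorm $G(|\varphi|^2+|\varphi'|^2)^{1/2}$. To see this, cut off a given function, convolve it with $j\varphi_0(j\,\cdot)$, and take Riemann sums. The span of $\mathcal A$ is dense in $L^2$. Indeed, if $f\perp\mathcal A$, then $\int f\varphi'dt=0$ for all $\varphi\in\Phi$. So $f$ is constant, and the only constant in $L^2$ is $0$.

The images of $a(t)\varphi(s-t)$ and $a(s)$ are $\wt a\,\mathbf v(\varphi,-D(\varphi))$ and $\wt a\,\mathbf v(0,-1)$. These countably many vectors $\mathbf v$ are bounded in $\omega$. For each $\omega$ they span a dense subspace of $\mathcal V_\omega$, because $\mathbf v$ is linear and continuous. The functions $\wt a$ span a dense subspace of $L^2(d\omega)$, so the image $u(\omega)$ of $u$ is orthogonal to $\mathcal V_\omega$ for almost every $\omega$. This gives $u\perp\Lambda_\nu\mathcal K$.

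Passing to an almost everywhere convergent subsequence shows that $\wt\psi\,\mathbf e-u(\omega)$ lies in the closure of $\mathcal V_\omega$. Hence $\|u(\omega)\|^2=|\wt\psi|^2\inf F$, and \eqref{eq:fibre} gives $\|u\|^2=V(\nu)$.

\paragraph{Dependence on $\nu$.} Write $J_\kappa$ for $J(\omega)$, which is nondecreasing in $\kappa$. By Fatou's lemma, it suffices to prove $\lim_{\kappa'\downarrow\kappa}J_{\kappa'}\le J_\kappa$ for finite $\kappa$. For $\kappa>0$ this follows from $J_{\kappa'}\le(\kappa'/\kappa)J_\kappa$.

Let $\kappa=0$. If $G$ is a single atom at $w_0$, then $J_{\kappa'}\le\kappa'|z|^2e^{-w_0}\to0$. Otherwise $e^{zw}$ is not $G$-almost everywhere constant, and some $\varphi_1\in\mathcal C$ has $G(\varphi_1')=0$ and $G(e^{zw}\varphi_1')=1$. A function $\varphi$ of bounded cost in \eqref{eq:J} for $\kappa'$ has $G(e^{zw}\varphi')=O(\sqrt{\kappa'})$. Then $\varphi-G(e^{zw}\varphi')\varphi_1$ is admissible for $\kappa=0$, with a cost larger by at most $O(\sqrt{\kappa'})$. This proves the lemma. \hfill$\square$

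\subsection{Studying the estimator}

We write $O^*(r_n)$ for a term that is $O_P(e^{Cd}r_n)$ for some constant $C$, uniformly over indices $j,l\le d$. Union bounds over these indices are absorbed in this notation. Put $\Delta_n=\Delta_n(e^d)$.

A \emph{quadrant} is a product of two upper half-lines, open or closed, with endpoints in $[-d,\infty)$. One of the two factors may instead be $[-\infty,\infty)$. Call $f$ \emph{tame} if $f=\int\1_Q\,\pi(dQ)$ for a signed measure $\pi$ on quadrants with total variation $O^*(1)$. Products of tame functions are tame. For tame $f$ and measures $\mu',\mu''$,
\begin{equation}\label{eq:tame}
|\mu'(f)-\mu''(f)|\le O^*(1)\sup_Q|\mu'(Q)-\mu''(Q)| .
\end{equation}
The functions $K_j$, $e^t\partial_tK_j$ and $e^s\partial_sK_j$ are tame, being integrals of their derivatives. So are $A_{K_j}$ and $B_{K_j}$, by \eqref{eq:AB}. Also $\sup_Q|\mu_n(Q)-\mu(Q)|\le\Delta_n$ for large $n$.

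\paragraph{Step 1: empirical measures.} Let $\M_n=k^{-1}\sum_{i\le n}\delta_{(T_i,S_i)}$ and
\[
E_T(t)=\frac1k\#\{l\le n:T_l\ge t\}-e^{-t},\qquad E_S(s)=\frac n{kN}\#\{l\le N:S_l\ge s\}-e^{-s}.
\]
For $r$ i.i.d.\ points and a VC class of subsets of a set of probability $\varpi$, the expected largest deviation of the counts from their means is $O(\sqrt{r\varpi})$ \citep[Theorem 2.14.1]{VW}. Hence $E_T$ and $E_S$ are uniformly $O^*(k^{-1/2})$ on $[-d-1,\infty)$. The same holds for $\M_n-\mu_n$ on quadrants, even with endpoints down to $-d-1$.

Now $e^{-\wh T_i}=e^{-T_i}+E_T(T_i)$. By monotonicity, with probability tending to one, $T_i<-d-1$ implies $\wh T_i<-d$, and $T_i>d+1$ implies $\wh T_i>d$. The same is true for the source. So $\wh\mu(Q)$ lies between the $\M_n$-measures of two quadrants whose endpoints differ from those of $Q$ by $O^*(k^{-1/2})$ on the scales $e^{-t}$ and $e^{-s}$. The margins of $\mu_n$ are uniform on these scales. Therefore
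\begin{equation}\label{eq:muhat}
\sup_Q|\wh\mu(Q)-\mu(Q)|=O^*(k^{-1/2}).
\end{equation}

\paragraph{Step 2: linearization.} Let $K=K_j$. If $|T_i|\le d+1$, then $\wh T_i-T_i=-e^{T_i}E_T(T_i)+O^*(k^{-1})$, and similarly for $S_i$. Only $O^*(k)$ indices contribute to $Z_j$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
Z_j=\M_n(K)-\M_n(e^t\partial_tK\cdot E_T)-\M_n(e^s\partial_sK\cdot E_S)+O^*(k^{-1}).
\end{equation}
We have $(\M_n-\mu_n)(e^t\partial_tK\cdot E_T)=k^{-2}\sum_{i,l\le n}h_{il}$, where $h_{il}$ is the kernel $e^{T_i}\partial_tK(T_i,S_i)\1_{\{T_l\ge T_i\}}$ centered in each of its two arguments. Off-diagonal terms with different sets $\{i,l\}$ are uncorrelated and have second moments at most $e^{4d}p^2$. Diagonal terms have first absolute moments at most $4e^{2d}p$. The whole expression is thus $O^*(k^{-1})$. The same bounds apply to the source term, which has the form $n(k^2N)^{-1}\sum_{i\le n,\,l\le N}h_{il}$.

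So $\M_n$ can be replaced by $\mu_n$ in the second and third terms of \eqref{eq:taylor}. The integrands are tame, so $\mu_n$ can then be replaced by $\mu$ at a cost $O^*(\Delta_n)$. By \eqref{eq:AB}, the two terms become the centered versions of $k^{-1}\sum_{i\le n}A_K(T_i)$ and $n(kN)^{-1}\sum_{i\le N}B_K(S_i)$. Finally, $\E\,\M_n(K)=\mu_n(K)=O^*(\Delta_n)$ because $\mu(K)=0$. Hence
\begin{equation}\label{eq:lin}
\sqrt kZ_j=L_n(K_j)+O^*(k^{-1/2}+\sqrt k\Delta_n),
\end{equation}
where $L_n(K)$ is the centered version of
\[
k^{-1/2}\Big[\sum_{i\le n}g_K(T_i,S_i)+(1-\nu_n)\sum_{i>n}B_K(S_i)\Big],\qquad g_K=K+A_K+(1-\nu_n)B_K .
\]
Put $\Sigma_{jl}=\langle\Lambda_{\nu_n}K_j,\Lambda_{\nu_n}K_l\rangle$ and $c_j=\langle\Psi,\Lambda_{\nu_n}K_j\rangle$. Since $(1-\nu_n)^2m/n=\nu_n(1-\nu_n)$, inequality \eqref{eq:tame} gives
\begin{equation}\label{eq:cov}
\cov(L_n(K_j),L_n(K_l))=\Sigma_{jl}+O^*(\Delta_n+p).
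\end{equation}

\paragraph{Step 3: estimated coefficients.} By \eqref{eq:tame} and \eqref{eq:muhat}, $\wh A_j-A_{K_j}$ and $\wh B_j-B_{K_j}$ are uniformly $O^*(k^{-1/2})$. They vanish below $-d$. It follows that $\wh\Sigma_{jl}-\Sigma_{jl}=O^*(k^{-1/2})$.

Both $\wh\mu$ and $\mu$ give mass at most $e^{-\tau}$ to $\{t\ge\tau\}$. For tame $g$, uniformly in $\tau\ge0$,
\[
|(\wh\mu-\mu)(g\1_{\{t\ge\tau\}})|\le O^*(1)\min(k^{-1/2},e^{-\tau})\le O^*(k^{-1/4})\,e^{-\tau/2}.
\]
Writing $\psi(t)=\psi(0)\1_{\{t\ge0\}}+\int_0^\infty\psi'(\tau)\1_{\{t\ge\tau\}}d\tau$, we get $(\wh\mu-\mu)(\psi g)=O^*(k^{-1/4})$. As $\wh\mu(e^{\alpha t}\1_{\{t\ge0\}})\le2$, replacing $\wh\psi\,\wh g_j$ by $\psi g_{K_j}$ costs $O^*(k^{-1/2})$. Thus $\wh c_j-c_j=O^*(k^{-1/4})$.

Let $\beta_n=(\Sigma+d^{-1}\mathrm{Id})^{-1}c$ and $K^n=\sum_j\beta_{n,j}K_j$. The matrices $\Sigma$ and $\wh\Sigma$ are positive semidefinite, so both regularized inverses have norm at most $d$. Hence $\beta_n=O^*(1)$ and $\wh\beta-\beta_n=O^*(k^{-1/4})$. By \eqref{eq:lin} and \eqref{eq:cov}, $\sqrt kZ=O^*(1)$. Condition \eqref{eq:d} now yields
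\begin{equation}\label{eq:final}
\sqrt k(\wh\gamma_{RC}-\gamma^T)=b_0+\xi_n-L_n(K^n)+o_P(1).
\end{equation}

\paragraph{Step 4: limit law.} The vector $\beta_n$ minimizes the quadratic function
\[
f_n(\beta)=\Big\|\Psi-\sum_{j\le d}\beta_j\Lambda_{\nu_n}K_j\Big\|^2+|\beta|^2/d,
\]
and $f_n\ge V(\nu_n)$ by Lemma \ref{lem}. For a fixed finite combination $K=\sum\beta_jK_j$ and large $n$, we have $\|\Lambda_{\nu_n}(K-K^n)\|^2\le f_n(\beta)-f_n(\beta_n)$. By \eqref{eq:cov} and Lemma \ref{lem},
\begin{equation}\label{eq:approx}
\limsup_n\var\,L_n(K-K^n)\le\|\Psi-\Lambda_\nu K\|^2-V,
\end{equation}
and the right side can be made arbitrarily small.

For fixed $K$, the summands of $L_n(K)$ are $O(k^{-1/2})$, we have $\psi\in L^2$, and $(\mu_n-\mu)(\psi g_K)\to0$ as in Step 3. Lindeberg's theorem gives $\xi_n-L_n(K)\xrightarrow{d}\mathcal N(0,\|\Psi-\Lambda_\nu K\|^2)$. Together with \eqref{eq:final} and \eqref{eq:approx}, this proves the limit law. The same bounds show that $f_n(\beta_n)=\sigma^2-c^\top\beta_n\to V$. With Step 3, this proves the last assertion. \hfill$\square$

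\section{Proofs of Proposition \ref{prop:strict} and Corollary \ref{cor:hill}: comparing the variance reductions}\label{app:comp}

\subsection{Proof of Proposition \ref{prop:strict}}

Let $M=G(e^{zw})$. The transform of $\overline\psi$ is $\wt\psi\,\overline M$, so $\RVR_S=\nu\int|M|^2d\Pi$. The triple
\begin{equation}\label{eq:triple}
(\chi,\varepsilon,\eta)=(\nu\overline Me^{zw},\ \nu\overline M,\ -\overline M)
\end{equation}
satisfies \eqref{eq:constr} and gives $F=1-\nu|M|^2$ in \eqref{eq:F}. By \eqref{eq:fibre}, $\RVR^*\ge\RVR_S$.

\paragraph{First statement.} Here $G\ne0$ and $G\ne\delta_0$. The Cauchy--Schwarz inequality and \eqref{eq:spec} give $|M|\le G(e^{w/2})<1$. The function $M$ is analytic in $0<\operatorname{Re}z<1$ and not identically zero, so $M\ne0$ for almost every $\omega$. It suffices to show that \eqref{eq:triple} does not minimize $F$ when $\omega\ne0$ and $M\ne0$.

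Suppose that it does. Perturb $\chi$ by $\varphi\in C_c^\infty$ and $\eta$ by $-D(\varphi)/\nu$, which preserves \eqref{eq:constr}. The first-order condition is
\[
G(q\varphi')+z\nu M\,G\big((e^{\bar zw}-\overline M)\varphi\big)=0,\qquad q(w)=(1-\nu)Me^{\bar zw}-(1-\nu|M|^2).
\]
This identifies the distributional derivative of the finite measure $qG$. Consequently
\[
q(w)\,G(dw)=f(w)\,dw,\qquad f(w)=z\nu M\int_{(-\infty,w]}(e^{\bar zv}-\overline M)\,G(dv),
\]
the constant of integration being zero because $f$ is integrable. Let $\mathsf G(w)=G((-\infty,w])$, and let $w_0$ be the infimum of the support of $G$.

If $w_0=-\infty$, then $q(w)\to-(1-\nu|M|^2)$ and $f(w)\sim-z\nu|M|^2\mathsf G(w)$ as $w\to-\infty$. Since $z\notin\R$, the density $f/q$ of $G$ is not real near $-\infty$, a contradiction.

If $w_0$ is finite, then $|M|e^{w_0/2}\le G(e^w)\le1$, so $|q(w_0)|\ge\nu(1-|M|^2)>0$. Near $w_0$, the measure $G$ therefore has a density bounded by a multiple of $\mathsf G$. By Gronwall's lemma, $\mathsf G$ vanishes near $w_0$, again a contradiction.

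\paragraph{Second statement.} For $\nu=0$ we have $\kappa=\kappa_0$. The equality $J(\omega)=0$ means that no $\varphi$ is admissible in \eqref{eq:J}. This occurs exactly when $G=0$, or when $\kappa_0=0$ and $e^{zw}$ is $G$-almost everywhere constant. The latter means $G=e^{-w_0}\delta_{w_0}$ with $w_0\ge0$. These conditions do not depend on $\omega$. By \eqref{eq:spec}, they are equivalent to $R(x,y)\equiv\min(\lambda x,y)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:hill}}

Formula \eqref{eq:hill} follows from \eqref{eq:main}. Its right side increases with $J$ and equals $1-(1+4J)^{-1/2}$ for constant $J$. By \eqref{eq:TH}, $\RVR_S\ge\RVR_{TH}\ge\nu\lambda^2$. Equality holds for $G=\lambda\delta_0$, where $M=\lambda$.

For the lower bound, take $\varphi(w)=e^w$ for $w\le0$ and $\varphi(w)=1+w$ for $w>0$. Then $\varphi'=\min(1,e^w)$, so $\pi=\varphi'G/\lambda$ is a probability measure with $\pi(e^{w_+})\le1/\lambda$. The function $(1+\log x)^2$ is increasing and concave on $[1,\infty)$. By Jensen's inequality,
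\[
G(\varphi^2)\le\lambda\,\pi\big((1+w_+)^2\big)\le\lambda\log^2(e/\lambda).
\]
Also $|G(e^{zw}\varphi')|^2\le G(e^w)G(\varphi'^2)\le\lambda$. Inserting $\varphi/\lambda$ in \eqref{eq:J} gives
\[
J(\omega)\ge\frac{\lambda}{\log^2(e/\lambda)+4(1-\nu)/\nu}.
\]

For the upper bound, put $L=\log(1/\lambda)$ and let $G$ have density $g(w)=(2\lambda/L)\sin^2(\pi w/L)$ on $[0,L]$. It satisfies \eqref{eq:spec}, and $R(1,1)=\lambda$. Integration by parts and the Cauchy--Schwarz inequality give $|G(\varphi')|^2\le I\,G(|\varphi|^2)$, where $I=\int g'^2/g=4\pi^2\lambda/L^2$. Thus $J\le I$ and $\RVR^*\le1-(1+4I)^{-1/2}\le2I$. \hfill$\square$

\section{Proof of Theorem \ref{th:opt}: the lower bound}\label{app:opt}

\paragraph{Step 1: the least favorable direction.} Let $\overline u\in L^2$ be the conditional expectation of $u_1$ given $s$ under $\mu$. For $K=b(s)$ we have $\Lambda_\nu K=(\nu b,-\sqrt{\nu(1-\nu)}\,b)$. Lemma \ref{lem} therefore gives $\nu\overline u=\sqrt{\nu(1-\nu)}\,u_2$. Also $u_2=0$ if $\nu\in\{0,1\}$. It follows that
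\begin{equation}\label{eq:orth}
\mu(u_1\psi)=V,\qquad\mu\big(u_1(K+A_K+B_K)\big)=0\quad(K\in\mathcal K).
\end{equation}
If $\nu<1$, then $V=\|u_1\|^2+\frac\nu{1-\nu}\|\overline u\|^2$. If $\nu=1$, then $\overline u=0$ and $V=\|u_1\|^2$.

\paragraph{Step 2: the perturbations.} Let $\mathcal S$ be the span of the indicators of $\{t\ge t_0,s\ge s_0\}$, with $t_0,s_0\in\mathbb Q\cup\{-\infty\}$ not both infinite. This algebra is dense in $L^2(\mu)$, and $\mu_n(f)\to\mu(f)$ on it.

For $f\in\mathcal S$, let $\overline f_n(s)=\E[f(T,S)\mid S=s]$, set to zero for $s<\log p$. Let $\overline f$ be its analogue under $\mu$. If $\nu>0$, then $\overline f_n\to\overline f$ in $L^2$. Indeed, the monotonicity assumption makes $R_p(x,\cdot)$ concave. Its derivative thus converges almost everywhere to $\partial_yR(x,\cdot)$, and is bounded by $\min(1,x/y)\in L^2(dy)$.

Choose $f_j\in\mathcal S$ converging to $u_1$. Define $u_n=f_j-\E f_j(T,S)$ if $\nu<1$, and $u_n=f_j-\E[f_j(T,S)\mid S]$ if $\nu=1$. Put $\overline u_n=\E[u_n\mid S]$, which vanishes in the second case. Let $n\to\infty$ and then $j\to\infty$. By Step 1 and a diagonal argument, $j=j_n$ can be chosen so that $\sup|u_n|=o(\sqrt k)$ and
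\begin{equation}\label{eq:un}
\mu_n(u_n^2)+\frac mn\mu_n(\overline u_n^2)\to V,\qquad\mu_n(u_ng)\to\mu(u_1g)\quad(g\in\mathcal S).
\end{equation}
When $\nu=0$, the term with $m/n$ tends to zero by Jensen's inequality, without any monotonicity. By the Cauchy--Schwarz inequality, the second limit extends to $g=\psi$ and to $g=K+A_K+B_K$. These functions can be approximated from $\mathcal S$ in $L^2(\mu)$ and $L^2(\mu_n)$ simultaneously, uniformly in $n$.

For large $n$, define $dP_{n,h}=(1+hu_n/\sqrt k)\,dP$. Its source margin has density $1+h\overline u_n/\sqrt k$ with respect to that of $P$.

\paragraph{Step 3: second and third statements.} Let
\[
W_n=k^{-1/2}\Big[\sum_{i\le n}u_n(T_i,S_i)+\sum_{i>n}\overline u_n(S_i)\Big].
\]
Its summands are centered and uniformly $o(1)$, and its variance tends to $V$. Hence $W_n\xrightarrow{d}\mathcal N(0,V)$, and the log-likelihood ratio of the whole sample is $hW_n-h^2V/2+o_P(1)$. By \eqref{eq:orth} and \eqref{eq:un},
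\[
\cov(\xi_n,W_n)=\mu_n(u_n\psi)\to V,\qquad\cov(L_n(K),W_n)=\mu_n\big(u_n(K+A_K+B_K)\big)\to0 .
\]
By \eqref{eq:base}, \eqref{eq:final} and \eqref{eq:approx}, each of the two normalized estimators is asymptotically jointly normal with $W_n$, with covariance $V$. Le Cam's third lemma gives the second statement.

The experiment is locally asymptotically normal with information $V$, and $\sqrt k\gamma_{n,h}$ has derivative $V$ in $h$. The convolution and local asymptotic minimax theorems \citep[Theorems 3.11.2 and 3.11.5]{VW} give the bound $V^2/V=V$. This is the third statement.

\paragraph{Step 4: first statement.} Use the coordinates $x=e^{-t}$ and $y=e^{-s}$. Put $U(x,y)=\mu(u_1\1_{[0,x]\times[0,y]})$, where one argument may be infinite. Define $U_n$ in the same way from $u_n$ and $\mu_n$. By the Cauchy--Schwarz inequality, these functions are uniformly $\frac12$-H\"older. So \eqref{eq:un} gives $U_n\to U$ uniformly when the finite arguments are bounded.

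For $K\in C_c^\infty((0,\infty)^2)$, Fubini's theorem turns \eqref{eq:orth} into $\iint\partial_x\partial_yK\cdot\Xi\,dx\,dy=0$, where
\[
\Xi(x,y)=U(x,y)-U(x,\infty)\,\partial_xR(x,y)-U(\infty,y)\,\partial_yR(x,y).
\]
Here we take the versions $\partial_xR=G\{w>\log(x/y)\}$ and $\partial_yR=G(e^w\1_{\{w\le\log(x/y)\}})$. Thus
\[
\Xi(x,y)=\Xi(x',y)+\Xi(x,y')-\Xi(x',y')
\]
for almost all $(x,y,x',y')$. Each term on the right tends to zero as $x',y'\to0$. Hence $\Xi=0$ almost everywhere.

Put $\epsilon=h/\sqrt k$ and $v=(U_n(x,\infty),U_n(\infty,y))$. The function $R_p^h$ computed under $P_{n,h}$ satisfies
\[
R_p^h\big((x,y)+\epsilon v\big)=R_p(x,y)+\epsilon U_n(x,y)=R(x,y)+\epsilon U(x,y)+o(k^{-1/2}),
\]
uniformly on bounded sets. Since $\Xi=0$ and $\nabla R$ is bounded, $v\cdot\nabla R=U(x,y)+o(1)$ at almost every point within distance $O(|\epsilon|)$ of $(x,y)$, again uniformly. As $R$ is Lipschitz, we may integrate along almost every segment parallel to $v$, and then pass to all segments by continuity. This gives
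\[
R\big((x,y)+\epsilon v\big)=R(x,y)+\epsilon U(x,y)+o(k^{-1/2}).
\]
For large $n$, each coordinate of the map $(x,y)\mapsto(x,y)+\epsilon v$ fixes $0$ and has slope in $[\frac12,\frac32]$. Hence $R_p^h-R=o(k^{-1/2})$ uniformly on bounded sets. \hfill$\square$

\paragraph{The role of Assumption \ref{as:dep}.} Let $\nu<1$, and take for $u_n$ the function $\psi(t)$ truncated at $\pm k^{1/4}$ and centered. The exact expression for $R_p^h$ above and the Lipschitz property of $R$ give $R^h_p-R=O(k^{-1/2})$ on bounded sets. As in Step 3, the centering of the baseline moves by $h\sigma^2/\sqrt k$. Along a subsequence the information converges, and by Jensen's inequality its limit is at most $\sigma^2/(1-\nu)$. By the convolution theorem, an estimator that follows this centering with a fixed limit law has asymptotic variance at least $(1-\nu)\sigma^2$.

\section{Computations for Sections \ref{sec:moment} and \ref{sec:gumbel}}\label{app:calc}

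\paragraph{The moment estimator.} Let $\tau_n$ be the $(k+1)$-th largest $T_i$, so that $\tau_n\to0$ in probability. The proof of Theorem 3.5.4 in \citet{HF} expands the two normalized log-moments as the averages of $h(T_i-\tau_n)$ and $h(T_i-\tau_n)^2$ over $\{T_i>\tau_n\}$, plus deterministic terms of order $k^{-1/2}$, plus $o_P(k^{-1/2})$. The delta method then gives \eqref{eq:base} with $\psi$ as in \eqref{eq:mom}, but with $\xi_n(\tau_n)$ in place of $\xi_n$, where
\[
\xi_n(\tau)=k^{-1/2}\sum_{T_i>\tau}\psi(T_i-\tau)=\sqrt k\Big[\psi(0)E_T(\tau+)+\int_0^\infty\psi'(t)E_T(t+\tau)\,dt\Big].
\]
The second equality uses $\int\psi e^{-t}dt=0$. For $\alpha<\alpha'<1/2$, the process $\sqrt ke^{\alpha't}E_T(t)$ converges weakly on $[-1,\infty)$, in the uniform norm, to a continuous limit \citep[Theorem 3]{E92}. Hence $\xi_n(\tau_n)=\xi_n+o_P(1)$. Finally, \eqref{eq:mom} is locally Lipschitz in $\gamma^T$ for the weighted norm of Assumption \ref{as:base}, so the plug-in estimator $\wh\psi$ is admissible.

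\paragraph{Formula \eqref{eq:smooth}.} Put $r=(z+\ell)e^{zw}$. Integration by parts gives $G(\varphi')=-G(\ell\varphi)$ and $G(e^{zw}\varphi')=-G(r\varphi)$. Since $\mathcal C$ is dense in $L^2(G)$, problem \eqref{eq:J} is a quadratic minimization in $L^2(G)$ with a rank-one penalty. Its solution is
\[
J=G(\ell^2)-\frac{|G(\ell r)|^2}{\kappa|z|^2+G(|r|^2)} .
\]
As $G((1+\ell)e^w)=0$, we have $G(|r|^2)=I_S+|z|^2G(e^w)$. It remains to note that $\kappa+G(e^w)=1/(1-\nu)$.

\paragraph{Formula \eqref{eq:gumbel}.} Put $X=(1+e^{-\theta w})^{-1}$. Differentiating $R$ shows that $G$ has distribution function $X^{1-1/\theta}$. So $X$ has the $\mathrm{Beta}(1-1/\theta,1)$ law under $G$, and
\[
\ell=\theta-1-(2\theta-1)X,\qquad-\ell'=\theta(2\theta-1)X(1-X),\qquad e^{zw}=\Big(\frac X{1-X}\Big)^{z/\theta}.
\]
Integration by parts gives $I_T=-G(\ell')$ and $C(\omega)=-G(\ell'e^{zw})$. Both are Beta integrals, with the values in \eqref{eq:gumbel}. The symmetry $e^wg(w)=g(-w)$ gives $I_S=I_T$.

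\begin{thebibliography}{99}

\bibitem[Ahmed and Einmahl(2019)]{AE}
Ahmed, H. and Einmahl, J.H.J. (2019). Improved estimation of the extreme value index using related variables. \emph{Extremes}, 22:553--569. arXiv:1807.06470.

\bibitem[Ahmed et~al.(2025)]{AEZ}
Ahmed, H., Einmahl, J.H.J. and Zhou, C. (2025). Extreme value statistics in semi-supervised models. \emph{Journal of the American Statistical Association}, 120:291--304.

\bibitem[Bar\~ao and Tawn(1999)]{BT}
Bar\~ao, M.I. and Tawn, J.A. (1999). Extremal analysis of short series with outliers: sea-levels and athletics records. \emph{Applied Statistics}, 48:469--487.

\bibitem[Bocquet-Nouaille et~al.(2025)]{BMB}
Bocquet-Nouaille, L., Morio, J. and Bobbia, B. (2025). Variance-reduced extreme value index estimators using control variates in a semi-supervised setting. arXiv:2511.15561.

\bibitem[Chen et~al.(2006)]{CFT}
Chen, X., Fan, Y. and Tsyrennikov, V. (2006). Efficient estimation of semiparametric multivariate copula models. \emph{Journal of the American Statistical Association}, 101:1228--1240.

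\bibitem[de~Haan and Ferreira(2006)]{HF}
de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

\bibitem[Einmahl(1992)]{E92}
Einmahl, J.H.J. (1992). The a.s.\ behavior of the weighted empirical process and the LIL for the weighted tail empirical process. \emph{The Annals of Probability}, 20:681--695.

\bibitem[Einmahl and van~den Akker(2011)]{EA}
Einmahl, J.H.J. and van den Akker, R. (2011). Superefficient estimation of the marginals by exploiting knowledge on the copula. \emph{Journal of Multivariate Analysis}, 102:1315--1319.

\bibitem[Foug\`eres et~al.(2015)]{FHM}
Foug\`eres, A.-L., de Haan, L. and Mercadier, C. (2015). Bias correction in multivariate extremes. \emph{The Annals of Statistics}, 43:903--934.

\bibitem[Garralda~Guillem(2000)]{GG}
Garralda Guillem, A.I. (2000). Structure de d\'ependance des lois de valeurs extr\^emes bivari\'ees. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 330:593--596.

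\bibitem[Segers et~al.(2008)]{SAW}
Segers, J., van den Akker, R. and Werker, B.J.M. (2008). Improving upon the marginal empirical distribution functions when the copula is known. CentER Discussion Paper, Tilburg University.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Zhang et~al.(2019)]{ZBC}
Zhang, A., Brown, L.D. and Cai, T.T. (2019). Semi-supervised inference: general theory and estimation of means. \emph{The Annals of Statistics}, 47:2538--2566.

\end{thebibliography}

\end{document}
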